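# Clusters of size three suffice for inference of continuous trait evolution on random birth–hybridization networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loopy belief propagation replaces the log-likelihood of a Gaussian trait model on a phylogenetic network by a cheaper factored energy. Teo and Ané proved that both have the same maximizer under homogeneous Brownian motion, and asked how the cluster size should be chosen. We answer this asymptotically for random birth–hybridization networks, in which parents are drawn uniformly and every lineage survives to the present. The trait follows a multivariate linear diffusion with finitely many regimes, on a network of unit height, with coefficients that are bounded, nondegenerate and analytic in the parameters. With $n$ leaves and clusters of at most three nodes, we prove that the calibrated factored energy is within a power of $\log n$ of the log-likelihood, with probability tending to one. The bound is uniform in the data and parameters, and extends to derivatives. Hence, whenever the log-likelihood decays quadratically from its maximum with curvature of order $n$, the two estimates differ by at most $\mathrm{polylog}(n)/n$. The factored energy can be evaluated in nearly linear time. In contrast, if a constant fraction of events are hybridizations, every clique tree has a cluster of size $n/\mathrm{polylog}(n)$.

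**Index terms:** continuous trait, linear Gaussian, random phylogenetic network, belief propagation, cluster graph, Bethe approximation

## I. Motivation

Loopy belief propagation (LBP) was proposed in [1], [2] for fitting Gaussian trait models on networks too complex for a clique tree. It maximizes a factored energy (FE) in place of the log-likelihood (LL). For homogeneous Brownian motion, the two differ by a constant at calibration [1, Thm. 1]. That model has closed-form estimates, however. The intended applications are multi-regime models on networks with thousands of leaves, and there one needs to know whether maximum factored energy (MFE) estimation can replace maximum likelihood (ML).

This demands high accuracy. With $n$ leaves, standard errors can be of order $n^{-1/2}$, and the gradient of $\mathrm{FE}-\mathrm{LL}$ must then be $o(\sqrt n)$. Local convergence arguments give an error $o(n)$ for well-conditioned models on locally treelike graphs [3], [4]. For walk-summable models, the error per node decays exponentially in the girth [5], but random networks contain short cycles. Bounded corrections to spectral statistics are known for random regular graphs, whose covering tree is deterministic [6], and replica calculations predict bounded free energy corrections for spin systems on Erdős–Rényi graphs [7]. On irregular sparse graphs, spectral statistics themselves fluctuate on the scale $\sqrt n$ [8]. The FE must therefore reproduce the fluctuations of the particular network. In general, Bethe likelihoods can fail to learn the right model [9].

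We prove a polylogarithmic error bound for birth–hybridization networks [10], [11], using the smallest possible clusters. We assume neither walk-summability nor weak hybridization. The proof gives a comparison of determinants that applies to other sparse random matrices as well.

## II. Background

### A. Birth–hybridization networks

**Definition 1 (Birth–hybridization network).** Fix times $0=t_1<\dots<t_n<1$. Event $a$ creates lineage $a$, which lives on $[t_a,1]$ and has age $s_a=1-t_a$. Each event $a\ge2$ has a prescribed type.

1. At a *split*, lineage $a$ has one parent, uniform in $\{1,\dots,a-1\}$, with inheritance weight 1.
2. At a *hybridization* ($a\ge3$), it has a uniform ordered pair of distinct parents in that set, with prescribed positive inheritance weights summing to 1.

Different events choose independently, and parents survive. With $\eta=(\log n)^{-4}$, the times are *well spaced* if
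$$s_n\ge n^{-4},\qquad t_b-t_a>\eta s_a\quad\text{whenever } b\ge 9a/8. \tag{1}$$

In the birth–hybridization process [11, Sec. 2.2], $i$ lineages split at total rate $\lambda i$. For $i\ge2$, they hybridize at total rate $\nu\binom i2$, or $\nu i$ in the linear version. Stop the process just before it exceeds $n$ lineages and rescale it to unit height. Given its times and event types, it follows Definition 1. For fixed $\lambda,\nu>0$, its times are well spaced with probability tending to one (Appendix C.1). The quadratic rate with $\nu=2\lambda$ produces uniform ranked tree-child networks [10].

### B. Gaussian trait models

**Definition 2 (Multi-regime linear diffusion).** Each lineage $j$ receives at birth a regime $\rho(j)\in\{1,\dots,R\}$, drawn from a distribution that may depend on $j$ and on its parents' regimes. Regimes are treated as part of the known network. The $p$-dimensional trait follows
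$$dX_j=\big(\mathbf b_{\rho(j)}(t,\theta)-\mathbf A_{\rho(j)}(t,\theta)X_j\big)\,dt+\boldsymbol\Sigma_{\rho(j)}(t,\theta)^{1/2}\,dW_j,$$
with independent Brownian motions $W_j$. Lineage 1 starts at $\mu(\theta)$. Every other lineage starts at the weighted average of its parents' traits. The data are $Y_j=X_j(1)$.

The parameter $\theta$ ranges over a fixed compact box $\Theta$. The coefficients are measurable in $t$, and $\mathbf b_\rho$ is integrable. Uniformly in $n,\rho,t$, we assume that:

1. $\mathbf A_\rho$ and $\boldsymbol\Sigma_\rho$ extend to bounded holomorphic functions on a fixed complex neighborhood of $\Theta$;
2. on $\Theta$, the eigenvalues of $\boldsymbol\Sigma_\rho$ are bounded away from 0.

This includes Brownian motion, early-burst and Ornstein–Uhlenbeck models, with inherited shifts or special regimes for hybrids. Since the height is 1, a bound on $\mathbf A_\rho$ means that the phylogenetic half-life is at least a fixed fraction of the height. For the process with linear hybridization rate, nondegenerate measurement error is covered too (Appendix C.1).

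### C. The Bethe cluster graph and its factored energy

The nodes of the graphical model are the root, the leaves, and the points at which a lineage acts as a parent. A hybrid's starting value is determined by its parents and is substituted out, as in [2]. Each non-root node then has a nondegenerate linear Gaussian factor $\phi_{\mathcal C}$ on its family $\mathcal C$, which has at most three nodes. The root and leaves are fixed and removed from all scopes. The remaining nodes are *latent*.

The *Bethe cluster graph* has a cluster for each family and for each latent node, and joins each node to the families that contain it. Its maximum cluster size is $k\le3$. For calibrated beliefs $\beta$, the factored energy of [1] is
$$\mathrm{FE}=\sum_{\mathcal C}\big(\mathrm E_{\beta_{\mathcal C}}\log\phi_{\mathcal C}+\mathrm H(\beta_{\mathcal C})\big)-\sum_x(\deg x-1)\,\mathrm H(\beta_x), \tag{2}$$
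where $\mathrm H$ is entropy and $\deg x$ counts the families containing the latent node $x$. A schedule is *valid* if it sends every message infinitely often.

## III. Methods

We express both LL and FE through a sparse covariance matrix in which each event contributes independent randomness.

### A. Contrasts

Event $a$ has an *own port*, attached to lineage $a$, and one *parent port* attached to each parent. We write $e\in a$ or $a=a(e)$ if $e$ is a port of $a$, and $\pi(e)$ for the lineage carrying $e$. Set $\gamma_e=1$ for an own port, and let $\gamma_e$ be minus the inheritance weight for a parent port.

Let $\Psi_j(r,t)$ be the propagator of $\dot x=-\mathbf A_{\rho(j)}x$ from time $t$ to time $r$. Let $\check X_j$ solve the noiseless version of the trait equation backwards from $\check X_j(1)=Y_j$. Then
$$\zeta_j(t):=\check X_j(t)-X_j(t)=\int_t^1\Psi_j(r,t)^{-1}\boldsymbol\Sigma_{\rho(j)}(r)^{1/2}\,dW_j(r).$$
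In the spirit of Felsenstein's contrasts [12], define
$$c_a=s_a^{-1/2}\sum_{e\in a}\gamma_e\check X_{\pi(e)}(t_a),$$
subtracting $\mu$ when $a=1$. By the weighted-average rule, $c_a=s_a^{-1/2}\sum_{e\in a}\gamma_e\zeta_{\pi(e)}(t_a)$.

For $j\le a$, define $U_{j,a}:\mathbb R^p\to L^2([0,1];\mathbb R^p)$ by
$$(U_{j,a}y)(r)=s_a^{-1/2}\,\mathbf 1_{r>t_a}\,\boldsymbol\Sigma_{\rho(j)}(r)^{1/2}\,\Psi_j(r,t_a)^{-\top}y. \tag{3}$$
For each $j$, the ranges of these maps span a finite-dimensional space $H_j$. We work in the orthogonal sum $\bigoplus_jH_j$ and put
$$u_e=\gamma_eU_{\pi(e),a(e)},\qquad u_a=\sum_{e\in a}u_e,\qquad S=(u_a^\top u_b)_{a,b\le n}.$$
By the Itô isometry, $c\sim\mathcal N(0,S)$. The map $Y\mapsto c$ is affine and block triangular, so
$$\mathrm{LL}=-\tfrac12\big(np\log2\pi+\log\det S+c^\top S^{-1}c\big)-\sum_a\log\det\big(\sqrt{s_a}\,\Psi_a(1,t_a)\big). \tag{4}$$

### B. Unwrapping loops

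Let $\Gamma$ be the free group with one generator $g_e$ for each parent port, and set $g_e=1$ for own ports. The left translations of $\ell^2(\Gamma)$ generate a von Neumann algebra with trace $\tau(x)=\langle\delta_1,x\delta_1\rangle$. We use finite matrices over this algebra, and call them *ordinary* if their entries are scalars.

Let $\bar X$ be the ordinary matrix obtained by applying $\tau$ to each entry of $X$. Put $\operatorname{Tr}X=\operatorname{tr}\bar X$ and $\|X\|_2^2=\operatorname{Tr}X^*X$, and write $\|X\|$ for the operator norm. The map $X\mapsto\bar X$ preserves positivity and is the orthogonal projection onto ordinary matrices. The trace is cyclic, and $\|XYZ\|_2\le\|X\|\|Y\|_2\|Z\|$.

For positive invertible $X$, $\operatorname{Tr}\log X$ is the logarithm of the Fuglede–Kadison determinant [13]. It obeys the usual rules: the determinant is multiplicative, $d\operatorname{Tr}\log X=\operatorname{Tr}X^{-1}dX$, and
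$$\operatorname{Tr}\log(X+vv^*)=\operatorname{Tr}\log X+\operatorname{Tr}\log(I+v^*X^{-1}v). \tag{5}$$

Given a set $T$ of *unwrapped* events, let $v_e=u_eg_e$ if $a(e)\in T$, and $v_e=u_e$ otherwise. Put
$$v_a=\sum_{e\in a}v_e,\qquad S_T=(v_a^*v_b)_{a,b\le n}.$$
Thus $S_\emptyset=S$. We write $\tilde S$ for $S_T$ when all events are unwrapped.

## IV. Results

Constants $C$ may change from line to line. They depend only on $p$, $R$, $\Theta$, the bounds in Definition 2, and the order of any derivative taken. "With high probability" means with probability tending to one over the parents and regimes, as $n\to\infty$.

### A. Calibration and approximation error

**Proposition 1.** For every realization of Definitions 1 and 2, the Bethe cluster graph has calibrated beliefs that represent the model and satisfy
$$\mathrm{FE}-\mathrm{LL}=\tfrac12\big(\log\det S-\operatorname{Tr}\log\tilde S\big). \tag{6}$$
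Suppose LBP starts from positive semidefinite message precisions and all its messages are finite. Finiteness is automatic if the initial precisions are positive definite. Then, under any valid schedule, the belief precisions converge to those of these beliefs. If LBP calibrates, it calibrates to these beliefs.

*Proof.* See Appendix A.

From now on, FE refers to these beliefs. Proposition 1 adapts known facts to our setting. Exactness of calibrated means and the computation tree argument are from [14]. Convergence of precisions for linear models with proper priors is proved in [15]. The relation between Bethe determinants and covering trees appears in [5], [16], [17].

Our main result bounds (6).

**Theorem 1.** Consider a birth–hybridization network with well-spaced times, and a trait model as in Definition 2. For every integer $r\ge0$ there is a constant $C$ such that, with high probability,
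$$\max_{|\alpha|\le r}\ \sup_{\theta\in\Theta}\ \sup_{Y\in\mathbb R^{np}}\big|\partial_\theta^\alpha(\mathrm{FE}-\mathrm{LL})\big|\le(\log n)^C.$$

*Proof.* See Appendix C.

The main step is the following statement, which does not use the form (3).

**Theorem 2.** Fix arbitrary linear maps $U_{j,a}:\mathbb R^p\to H_j$ into Euclidean spaces, for $j\le a\le n$. Give each event its own port and at most two parent ports, with weights $|\gamma_e|\le1$. Fix a regime in $\{1,\dots,R\}$ for each lineage and each parent port. The *pool* $\mathcal P_e$ of a parent port consists of the lineages $j<a(e)$ with its regime, and $N_e=|\mathcal P_e|$. Independently for each event, attach its parent ports uniformly to distinct members of their pools, assuming this is possible.

Suppose that $K\ge\max(2,\log n)$ and $\omega_1\le\dots\le\omega_n\le\omega_1+K$ satisfy
$$\|U_{j,a}\|^2\le K,\qquad\|U_{j,b}-U_{j,a}\|^2\le\omega_b-\omega_a\ \ (j\le a\le b),\qquad\sum_{e\text{ parent port}}\frac1{N_e}\le K. \tag{7}$$
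Then, with $C$ depending only on $p$ and $R$,
$$\mathrm E\big(\log\det(I+S)-\operatorname{Tr}\log(I+\tilde S)\big)^2\le K^C.$$

*Proof.* See Appendix B.

### B. Parameter estimation with $k=3$

**Corollary 1.** Under the assumptions of Theorem 1, with high probability the network has both of the following properties.

(a) For any data and any $\kappa>0$ such that $\mathrm{LL}(\theta)\le\mathrm{LL}(\hat\theta_{\rm ML})-\kappa\|\theta-\hat\theta_{\rm ML}\|^2$ on $\Theta$, every maximizer of FE satisfies
$$\|\hat\theta_{\rm MFE}-\hat\theta_{\rm ML}\|\le(\log n)^C/\kappa.$$

(b) Consider Brownian motion without drift and with known root state, where $\theta$ lists the free entries of the rate matrices $\boldsymbol\Sigma_1,\dots,\boldsymbol\Sigma_R$. Suppose each regime has at least $n/\log n$ lineages whose parents all share that regime. For data generated at any $\theta_0\in\Theta$, with probability tending to one,
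$$\|\hat\theta_{\rm MFE}-\hat\theta_{\rm ML}\|\le(\log n)^C/n.$$

*Proof.* See Appendix C.4.

In (a), the statistical scale is $\kappa^{-1/2}$. The difference between the estimators is negligible on that scale as soon as $\kappa$ grows like a positive power of $n$. In (b), $\sqrt n(\hat\theta_{\rm MFE}-\hat\theta_{\rm ML})\to0$ in probability, so MFE loses no asymptotic efficiency.

### C. Runtime

**Proposition 2.** Under the assumptions of Theorem 1, the following hold with high probability.

(a) Given the factors at any $\theta\in\Theta$, and $0<\epsilon<1/2$, FE can be computed to within $\epsilon(1+\|c\|^2)$ in $n(\log n)^C\log(1/\epsilon)$ arithmetic operations.

(b) If there are at least $n/\log n$ hybridizations, every clique tree has a cluster of size at least $n/(\log n)^C$.

*Proof.* See Appendix D.

## V. Discussion

### A. Choosing the maximum cluster size

On these networks, treewidth does not govern the cluster size needed for estimation. In the setting of Proposition 2(b), dense factorization of a clique tree's largest belief costs $n^3/\mathrm{polylog}(n)$ operations. Clusters of size three recover the likelihood surface up to a polylogarithmic term, at nearly linear cost.

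Theorem 1 concerns calibrated beliefs, and we do not claim that a given schedule makes the means converge. The large errors for small $k$ in [1] came from runs that did not calibrate, on a network outside our model. The algorithm of Proposition 2 avoids this difficulty. It passes messages for precisions only, and obtains the data-dependent term by conjugate gradients.

### B. Future work

1. The exponent $C$ given by the proof is large, so the bounds give no numerical guarantee for small networks. What is the true order of the error?
2. We use the fact that every lineage reaches an observed leaf. Does Theorem 1 extend to extinction, to introgression into existing lineages, or to ancestral recombination graphs?
3. Does it extend to strong selection, or to the larger clusters produced by join-graph structuring?

## Appendix A. The factored energy as a determinant

Consider a finite bipartite graph of $p$-dimensional variables $x$ and clusters $\mathcal C$. Label some incidences by distinct generators of $\Gamma$ or their inverses, so that the remaining incidences form a forest. Label those by 1. The *lift* has vertices $(x,h)$ and $(\mathcal C,h)$ for $h\in\Gamma$, and an incidence with label $g$ joins $(x,h)$ to $(\mathcal C,gh)$. The lift is a forest, because a closed non-backtracking walk in the base spells a nonempty reduced word.

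**Lemma 1.** Let $X$ be a positive invertible matrix over the algebra, with real coefficients, that couples two lifted variables only if they share a lifted cluster. Let $\mathbf K_{\mathcal C}^{-1}$ and $\mathbf K_x^{-1}$ be the blocks of $X^{-1}$ on a lift of $\mathcal C$ and of $x$. Then
$$X=\sum_{\text{lifted }\mathcal C}\mathbf K_{\mathcal C}-\sum_{\text{lifted }x}(\deg x-1)\mathbf K_x, \tag{8}$$
$$\operatorname{Tr}\log X=\sum_{\mathcal C}\log\det\mathbf K_{\mathcal C}-\sum_x(\deg x-1)\log\det\mathbf K_x. \tag{9}$$

*Proof.* Restrict $X$ to the variables of a finite connected union of lifted clusters. For this principal submatrix, (8) is the clique tree factorization of a Gaussian density.

If the spectrum of $X$ lies in $[1/L,L]$, so does that of the submatrix. Expand both inverses as $L^{-1}\sum_i(I-X/L)^i$. If the submatrix includes all variables within $r$ steps of a given cluster, the first $r$ terms agree on that cluster. The two inverse blocks then differ by at most
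$$2L(1-L^{-2})^r. \tag{10}$$
Letting $r\to\infty$ proves (8).

Now replace $X$ by $X+\sigma I$. Differentiate (8) in $\sigma$, multiply by $(X+\sigma I)^{-1}$ and take $\operatorname{Tr}$. This shows that both sides of (9) have the same derivative. As $\sigma\to\infty$, both equal $p\,\#\{x\}\log\sigma+o(1)$. ∎

*Proof of Proposition 1.* Let $J$ be the precision of the latent nodes given $Y$. To compute it, set the root, the leaves and the drift $\mathbf b$ to zero. Separating the factor of the first node after the birth of each lineage gives
$$J=J_0+B^\top\Omega^{-1}B.$$
Here $J_0$ collects the factors between consecutive nodes on a lineage. It is block diagonal over lineages and positive definite, and its inverse is the covariance of the $\zeta_j$ at the latent nodes. If the first node of lineage $a$ is at time $t'$, then
$$(Bx)_a=\Psi_a(t',t_a)^{-1}x_a(t')+\sum_{e\in a\text{ parent port}}\gamma_e\,x_{\pi(e)}(t_a).$$
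The matrix $\Omega$ is block diagonal, with block $a$ equal to the covariance of $\zeta_a(t_a)-\Psi_a(t',t_a)^{-1}\zeta_a(t')$. Hence $\Omega+BJ_0^{-1}B^\top=(\sqrt{s_as_b}\,S_{ab})$.

Replace $\gamma_e$ by $\gamma_eg_e^*$ in $B$. The same two formulas then give an operator $\tilde J$ and the matrix $\tilde S$. By (5) and multiplicativity,
$$\log\det J-\operatorname{Tr}\log\tilde J=\log\det S-\operatorname{Tr}\log\tilde S. \tag{11}$$

The unlabelled incidences form paths along the lineages, so Lemma 1 applies to $\tilde J$. Let $\hat x$ be the exact posterior mean. Take Gaussian beliefs centered at $\hat x$, with precisions $\mathbf K_{\mathcal C}$ and $\mathbf K_x$. They are marginally consistent by construction. Replacing every generator by 1 in (8) shows that they represent the posterior $\mathcal N(\hat x,J^{-1})$.

Let $m$ be the dimension of $J$. The energy part of (2) is
$$\log p_\theta(\hat x,Y)-\tfrac12\operatorname{Tr}\tilde J\tilde J^{-1}=\log p_\theta(\hat x,Y)-m/2.$$
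By (9), the entropy part is $\frac m2\log(2\pi \mathrm e)-\frac12\operatorname{Tr}\log\tilde J$. Since $\mathrm{LL}=\log p_\theta(\hat x,Y)+\frac m2\log2\pi-\frac12\log\det J$, equation (11) gives (6).

It remains to study LBP. Each latent node lies in at least two families and enters each factor through an invertible matrix. Positive definite message precisions therefore stay positive definite.

Write $\mathcal E(x)$ for the sum of squared standardized residuals over all lifted families, so that $\mathcal E(x)=\langle x,\tilde Jx\rangle$ on $\ell^2$. Fix values $y$ on a lift of $\mathcal C$. The current quadratic form of $\beta_{\mathcal C}$ at $y$ is a minimum over extensions of $y$ to a finite computation tree [14]. The objective consists of the terms of $\mathcal E$ in that tree, and nonnegative boundary terms from the initial messages. Under a valid schedule, these trees eventually contain any given ball.

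Testing finitely supported extensions bounds the upper limit of the minima by $y^\top\mathbf K_{\mathcal C}y$. Conversely, $J_0>0$ keeps the minimizers bounded on each lifted lineage. By a diagonal argument and Fatou's lemma, the lower limit is at least $\mathcal E(x)$ for some extension $x$. Using $J_0>0$ again, finite $\mathcal E(x)$ forces $x\in\ell^2$, so $\mathcal E(x)\ge y^\top\mathbf K_{\mathcal C}y$. The same argument applies to node and sepset beliefs. Thus the precisions converge.

Finally, at calibration all beliefs are centered at a common point. The gradient of the log posterior vanishes there, so this point is $\hat x$. ∎

## Appendix B. Proof of Theorem 2

We show that the exact variances nearly solve the belief propagation equations, and that these equations are stable. This strategy is familiar from local laws for random matrices [18]. Here we carry it out for every $T$, which lets us unwrap the events one at a time.

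In this appendix, $x\lesssim y$ means $x\le K^Cy$, and $O(y)$ denotes a term with $\|\cdot\|_2\lesssim y$. Write $f\sim e$ if $f\ne e$ and $\pi(f)=\pi(e)$. Let $\Pi_j$ be the projection onto $H_j$, and let $d_*\le n$ be the largest number of ports on one lineage. The number of parent ports on a lineage is a sum of independent indicators with mean at most $K$. Chernoff's bound gives
$$\mathrm P(d_*>30K)\le n^{-10}. \tag{12}$$

For a given $T$, define
$$G=\Big(I+\sum_bv_bv_b^*\Big)^{-1},\qquad G^a=\Big(I+\sum_{b\ne a}v_bv_b^*\Big)^{-1},\qquad D_a=I+v_a^*G^av_a.$$
Then $0\le G\le G^a\le I$, and $G^a$ does not depend on the parents of $a$. We have
$$G^a-G=G^av_av_a^*G=Gv_av_a^*G^a,\qquad v_a^*G=D_a^{-1}v_a^*G^a, \tag{13}$$
and, by (5),
$$F(T):=\operatorname{Tr}\log(I+S_T)=-\operatorname{Tr}\log G^a+\operatorname{Tr}\log D_a. \tag{14}$$
We must bound the mean and variance of $\Delta=F(\emptyset)-F(\{1,\dots,n\})$.

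### B.1 Stability of the message equations

Call a family $Z=(Z_e)$ of $p\times p$ matrices over the algebra *admissible* if $0\le Z_e\le KI$. Define
$$M_e=\Big(I+\sum_{f\in a(e)\setminus e}Z_f\Big)^{-1},\qquad Q_e=\Big(I+\sum_{f\sim e}v_fM_fv_f^*\Big)^{-1},\qquad\Phi(Z)_e=v_e^*Q_ev_e.$$
The map $\Phi$ preserves admissibility. It maps real ordinary families to themselves, and on them it does not depend on $T$. Brouwer's theorem gives an ordinary fixed point $z$. Denote the corresponding values of $M_e,Q_e$ by $m_e,q_e$, and put $d_a=I+\sum_{e\in a}z_e$.

**Lemma 2.** Every admissible $Z$ satisfies $\sum_e\|Z_e-z_e\|_2^2\lesssim\sum_e\|Z_e-\Phi(Z)_e\|_2^2$.

*Proof.* Set
$$\lambda_e=m_e^{-1/2}d_{a(e)}^{-1},\qquad\delta_e(Z)=(Z_e-z_e)(Z_e+\tfrac12I)^{-1/2},\qquad\mathcal L(Z)^2=\sum_e\|\lambda_e\delta_e(Z)\|_2^2.$$
We claim that $Z'=\Phi(Z)$ satisfies
$$\mathcal L(Z')^2\le\Big(1-\frac1{1+2K}\Big)\mathcal L(Z)^2. \tag{15}$$
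We use twice the inequality
$$\Big\|\sum_iX_iY_i\Big\|_2^2\le\Big\|\sum_iY_i^*Y_i\Big\|\sum_i\|X_i\|_2^2. \tag{16}$$

Let $\Xi_f=\sum_{h\in a(f)\setminus f}(Z_h-z_h)$. Two resolvent identities give
$$Z_e'-z_e=\sum_{f\sim e}v_e^*q_ev_f\,m_f\,\Xi_f\,M_f\,v_f^*Q_ev_e.$$
Apply (16) with $Y_f=M_f^{1/2}v_f^*Q_ev_e(Z_e'+\frac12I)^{-1/2}$. These satisfy $\sum_fY_f^*Y_f\le I$, because $\sum_{f\sim e}v_fM_fv_f^*\le Q_e^{-1}$. Therefore
$$\mathcal L(Z')^2\le\sum_f\sum_{e\sim f}\|\alpha_{ef}\,\Xi_fM_f^{1/2}\|_2^2,\qquad\alpha_{ef}=\lambda_ev_e^*q_ev_fm_f.$$

Fix $f$, and let $q=(q_f^{-1}+u_fm_fu_f^\top)^{-1}$. This matrix is the same for all ports on $\pi(f)$. For each such port $e$,
$$q_eu_e=qu_e(I+m_ez_e)=qu_em_ed_{a(e)}.$$
The generators cancel in $\alpha_{ef}^*\alpha_{ef}$, so
$$\sum_{e\sim f}\alpha_{ef}^*\alpha_{ef}=m_fu_f^\top q\Big(\sum_{e\sim f}u_em_eu_e^\top\Big)qu_fm_f\le m_fu_f^\top q\,q_f^{-1}\,qu_fm_f=d_{a(f)}^{-1}z_fd_{a(f)}^{-1}.$$

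Next write $\Xi_fM_f^{1/2}=\sum_{h\in a(f)\setminus f}\delta_h(Z)Y_h$, now with $Y_h=(Z_h+\frac12I)^{1/2}M_f^{1/2}$. There are at most two terms, so $\sum_hY_h^*Y_h\le I$. By (16),
$$\mathcal L(Z')^2\le\sum_h\sum_{f\in a(h)\setminus h}\|z_f^{1/2}d_{a(h)}^{-1}\delta_h(Z)\|_2^2.$$
Finally, $\sum_{f\in a(h)\setminus h}z_f=m_h^{-1}-I\le(1-\frac1{1+2K})m_h^{-1}$. This proves (15).

The formula $x^{-1/2}=\pi^{-1}\int_0^\infty(x+y)^{-1}y^{-1/2}dy$ shows that $\delta_e$ is $K^C$-Lipschitz in $\|\cdot\|_2$. Thus
$$\mathcal L(Z)\le\mathcal L(Z')+K^C\Big(\sum_e\|Z_e-Z_e'\|_2^2\Big)^{1/2}.$$
Combine this with (15) and with $\sum_e\|Z_e-z_e\|_2^2\lesssim\mathcal L(Z)^2$. ∎

### B.2 The exact variances nearly solve the equations

From now on, let $Z_e=v_e^*G^{a(e)}v_e$, which is admissible. Put
$$\varepsilon_a^2=\sum_{e,f\in a,\ e\ne f}\|v_e^*G^a\Pi_{\pi(f)}\|_2^2,\qquad r_a=\varepsilon_a+\sum_{e\in a}\|Z_e-z_e\|_2.$$
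For distinct $e,f\in a$ we have $v_e^*G^av_f=O(\varepsilon_a)$. Hence
$$D_a=d_a+O(r_a). \tag{17}$$

**Lemma 3.** For every fixed $T$, $\mathrm E\sum_ar_a^2\lesssim1$.

*Proof.* We first bound the terms of $\varepsilon_a^2$. Given all other ports, a parent port $f$ takes each position with probability at most $2/N_f$. Thus, if $f$ is a parent port,
$$\mathrm E\|v_e^*G^a\Pi_{\pi(f)}\|_2^2\le\frac2{N_f}\,\mathrm E\|v_e^*G^a\|_2^2\lesssim\frac1{N_f}.$$
If $f$ is the own port, then $e$ is a parent port, and $v_e^*G^a\Pi_a=-v_e^*(I-G^a)\Pi_a$. The conditional mean of $v_ev_e^*$ is at most $(2K/N_e)I$. Moreover,
$$(I-G^a)^2\le I-G^a\le\sum_{b\ne a}v_bv_b^*.$$
So $\|(I-G^a)\Pi_a\|_2^2$ is at most $pK$ times the number of ports on lineage $a$, and this term has mean $\lesssim1/N_e$. By (7),
$$\mathrm E\sum_a\varepsilon_a^2\lesssim1. \tag{18}$$

Now fix $e\in a$. Let $j=\pi(e)$ and $\varepsilon=\sum_{f:\pi(f)=j}\varepsilon_{a(f)}$. For $f\sim e$, put $b=a(f)$ and $w=v_b-v_f$. By (13),
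$$v_f^*Gv_e=(I+w^*G^bv_b)\,v_b^*Gv_e-w^*G^bv_e=M_f^{-1}v_b^*Gv_e+O(\varepsilon_b).$$
Hence $v_b^*Gv_e=M_fv_f^*Gv_e+O(\varepsilon_b)$. Substitute this, for each $f\sim e$, into the identity
$$\Pi_jGv_e+\sum_{f:\pi(f)=j}v_f\,v_{a(f)}^*Gv_e=v_e.$$
The result is $Q_e^{-1}\Pi_jGv_e=v_e(I-v_a^*Gv_e)+O(\varepsilon)$. Multiplying by $v_e^*Q_e$ gives
$$v_e^*Gv_e=\Phi(Z)_e(I-v_a^*Gv_e)+O(\varepsilon).$$
On the other hand, (13) gives
$$v_e^*Gv_e=Z_e(I-v_a^*Gv_e)+O(\varepsilon_a),\qquad I-v_a^*Gv_e=D_a^{-1}M_e^{-1}+O(\varepsilon_a).$$
Subtract the two expressions for $v_e^*Gv_e$, and multiply on the right by $M_eD_a$. This yields $Z_e-\Phi(Z)_e=O(\varepsilon)$.

By Lemma 2 and Cauchy–Schwarz, $\sum_ar_a^2\lesssim d_*^2\sum_a\varepsilon_a^2$. Also $\sum_ar_a^2\lesssim n$ always. Now apply (12) and (18). ∎

### B.3 The variance of $\Delta$

Let $\Delta^a$ be the value of $\Delta$ with $v_a$ deleted. By (14), $\Delta-\Delta^a$ is the difference between the values of $\operatorname{Tr}\log D_a$ at the two extreme choices of $T$. On $p\times p$ matrices $\ge I$, the function $\operatorname{Tr}\log$ is $\sqrt p$-Lipschitz in $\|\cdot\|_2$. The matrix $d_a$ in (17) is the same for both choices of $T$. The Efron–Stein inequality and Lemma 3 therefore give
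$$\operatorname{var}\Delta\le\sum_a\mathrm E(\Delta-\Delta^a)^2\lesssim1.$$

### B.4 The mean of $\Delta$

Let $T$ contain each event with probability $x$, independently of other events and of the parents. By (14),
$$\frac d{dx}\mathrm EF(T)=\sum_a\mathrm E\big(\operatorname{Tr}\log D_a^+-\operatorname{Tr}\log D_a^-\big), \tag{19}$$
where $D_a^+$ and $D_a^-$ correspond to $T\cup\{a\}$ and $T\setminus\{a\}$. It suffices to bound (19) in absolute value by $K^C$, uniformly in $x\in[0,1]$.

*Step 1: linearization.* The operator $G^a$ does not involve the generators of $a$, so $\tau$ annihilates the cross terms of $D_a^+$. Thus
$$\bar D_a^+=I+\sum_{e\in a}u_e^\top\bar G^au_e,\qquad\bar D_a^-=\bar D_a^++\sum_{e\ne f\in a}u_e^\top\bar G^au_f.$$
Unwrapping $a$ does not change $r_a$. By (17), both $D_a^\pm$ equal $\bar D_a^++O(r_a)$. On matrices $\ge I$, the second derivative of $\operatorname{Tr}\log$ has norm at most 1. Expanding at $\bar D_a^+$ gives
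$$\operatorname{Tr}\log D_a^--\operatorname{Tr}\log D_a^+=\sum_{e\ne f\in a}\operatorname{tr}\big[(\bar D_a^+)^{-1}u_e^\top\bar G^au_f\big]+O(r_a^2).$$
Lemma 3 bounds the total expected remainder.

The terms $(e,f)$ and $(f,e)$ are equal. For a parent port $f\in a$, set $y_f=\sum_{e\in a\setminus f}k_e\bar G^au_e$, where $k_e=2$ for the own port and $k_e=1$ otherwise. It remains to bound the mean of
$$\sum_{f\text{ parent port}}\operatorname{tr}\big[(\bar D_{a(f)}^+)^{-1}y_f^\top u_f\big]. \tag{20}$$

*Step 2: averaging over one port.* Write $a=a(f)$ and $B_f=\bar D_a^+-u_f^\top\bar G^au_f\ge I$. Neither $B_f$ nor $y_f$ depends on $\pi(f)$. Given the other ports, $\pi(f)$ is within total variation distance $1/N_f$ of uniform on $\mathcal P_f$. So the mean of term $f$ changes by $O(1/N_f)$ if we average that term uniformly over $\pi(f)=j\in\mathcal P_f$.

In this average, replace $U_{j,a}^\top\bar G^aU_{j,a}$ by $V_{j,a}=U_{j,a}^\top\bar GU_{j,a}$. This also costs $O(1/N_f)$, because the differences are positive semidefinite and
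$$\sum_j\operatorname{tr}U_{j,a}^\top(\bar G^a-\bar G)U_{j,a}\le K\operatorname{Tr}(G^a-G)\le Kp.$$
By (7), the mean of (20) therefore differs by $O(1)$ from the mean of
$$\mathcal S=\sum_f\frac{\gamma_f}{N_f}\sum_{j\in\mathcal P_f}\operatorname{tr}\big[(B_f+\gamma_f^2V_{j,a})^{-1}y_f^\top U_{j,a}\big].$$
We show that $|\mathcal S|\lesssim\sqrt{d_*}$ for every realization.

*Step 3: separation of variables.* On symmetric matrices $V\ge-\frac12I$, each derivative of $V\mapsto(B_f+\gamma_f^2V)^{-1}$ is bounded uniformly in $f$. Multiply this function by a smooth cutoff that equals 1 on $\{0\le V\le KI\}$, is supported within distance $\frac12$ of that set, and has derivatives bounded independently of $K$. Fourier inversion on the space of symmetric matrices gives, for $0\le V\le KI$,
$$\gamma_f(B_f+\gamma_f^2V)^{-1}=\int\varphi_f(\xi)\,\mathrm e^{i\operatorname{tr}\xi V}d\xi,\qquad\|\varphi_f(\xi)\|\lesssim(1+|\xi|)^{-p^2-2}.$$
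Hence
$$\mathcal S=\int\sum_f\operatorname{tr}\big[\varphi_f(\xi)\,y_f^\top w_f(\xi)\big]d\xi,\qquad w_f(\xi)=\frac1{N_f}\sum_{j\in\mathcal P_f}\mathrm e^{i\operatorname{tr}\xi V_{j,a}}U_{j,a}.$$
It is now enough to prove, for arbitrary $p\times p$ matrices with $\|\varphi_f\|\le1$, that
$$\Big|\sum_f\operatorname{tr}\big[\varphi_fy_f^\top w_f(\xi)\big]\Big|\lesssim\sqrt{d_*}\,(1+|\xi|). \tag{21}$$

*Step 4: near-orthogonality.* By (13), $y_f=\overline{G\chi_f}$, where
$$\chi_f=\sum_{e\in a\setminus f}k_e(u_e+v_av_a^*G^au_e).$$
We have $\|\chi_f\|_2\lesssim1$, and $\chi_f$ is supported on the lineages carrying ports of $a$. Each lineage lies in at most $2d_*$ of these supports. Since $\|G\|\le1$, every set $\mathcal I$ of parent ports satisfies
$$\Big\|\sum_{f\in\mathcal I}y_f\varphi_f^\top\Big\|_2\lesssim\sqrt{d_*|\mathcal I|}. \tag{22}$$

*Step 5: dyadic chaining.* Group the parent ports by regime and by the power of two $N$ with $N\le N_f<2N$. There are $\lesssim1$ groups. By (7), a group has $m\le2KN$ ports. Number them $0,\dots,m-1$ in order of time, so that their pools are nested.

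The spaces $H_j$ are orthogonal, so $\|w_f\|_2^2\lesssim1/N$. For $f<f'$, the difference $w_{f'}-w_f$ comes from the new members of the pool, the change of normalization, and the changes in $U_{j,a}$ and $V_{j,a}$. By (7),
$$\|w_{f'}-w_f\|_2^2\lesssim\frac{(1+|\xi|)^2}N\Big(\frac{N_{f'}-N_f}N+\omega_{a(f')}-\omega_{a(f)}\Big).$$
Consequently, the squared increments over non-overlapping intervals sum to $\lesssim(1+|\xi|)^2/N$.

Let $f_\ell$ be $f$ rounded down to a multiple of $2^\ell$, and write $w_f=w_0+\sum_{\ell\ge0}(w_{f_\ell}-w_{f_{\ell+1}})$. At level $\ell$, the increment is constant on consecutive blocks of $2^\ell$ ports, and the nonzero increments come from non-overlapping intervals. Apply (22) to each block, and then Cauchy–Schwarz across blocks. The contribution of this level to (21) is
$$\lesssim\sqrt{d_*m}\,\frac{1+|\xi|}{\sqrt N}\lesssim\sqrt{d_*}\,(1+|\xi|).$$
The term $w_0$ obeys the same bound, and there are $\lesssim1$ levels. This proves (21).

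By (12), $\mathrm E|\mathcal S|\lesssim1$, and so $|\mathrm E\Delta|\lesssim1$. Together with B.3, this proves Theorem 2. ∎

## Appendix C. Likelihood and factored energy surfaces

Write $L=\log n$.

### C.1 Spacing of event times

Before rescaling, the birth–hybridization process waits a time $E_i/\varrho_i$ with $i$ lineages. Here the $E_i$ are independent standard exponentials and $\varrho_i$ is the total event rate. For both versions, $\varrho_i/i$ is nondecreasing and $\varrho_{2i}\le C\varrho_i$. Constants in this subsection depend on $\lambda,\nu$.

With probability tending to one, all $E_i\le2L$ and $E_n\ge1/L$. The age of lineage $a$ is then at most $CaL^2/\varrho_a$. In particular, the height is at most $CL^2$, which gives $s_n\ge n^{-4}$.

A sum of $m$ standard exponentials is below $m/L$ with probability at most $(\mathrm e/L)^m$. Take $m=\lceil a/8\rceil$ and sum over $a$. With probability tending to one, the time from event $a$ to any event $b\ge9a/8$ is at least $a/(CL\varrho_a)$, for all $a$. Its ratio to the age of $a$ is at least $1/(CL^3)>\eta$. This proves (1).

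For the linear rate, these rescaled gaps are themselves at least $1/(CL^3)$. Thus (1) still holds if we append an event-free epoch of length 1 and rescale again. Brownian motion during that epoch represents independent measurement errors.

### C.2 Conditioning of the contrasts

Let $N_e$ count the lineages born before $a(e)$ that share the regime of $\pi(e)$. Given the earlier events, $\pi(e)$ is uniform, so $\mathrm E(1/N_e)\le R/(a(e)-1)$. By Markov's inequality, with high probability,
$$\sum_e1/N_e\le L^2. \tag{23}$$
The probability of a configuration depends on the parents only through their regimes. Given the regimes of all lineages and all parent ports, the parents are therefore distributed as in Theorem 2. As in (12), $d_*\le30L^2$ with high probability.

**Lemma 4.** With high probability, $L^{-C}I\le S_T(\theta)\le L^CI$ for all $T$ and all $\theta\in\Theta$.

*Proof.* The blocks of $S_T$ are bounded, and each block row has at most $3d_*$ nonzero blocks. This gives the upper bound.

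Call a child $b$ of lineage $j$ *quick* if $t_b\le t_j+\eta s_j$. By (1), this forces $b<9j/8$. Let $\mathcal D_j$ consist of $j$ and its descendants through chains of quick children. Reveal the events in order. The conditional probability that $b$ joins $\mathcal D_j$ is at most
$$p_b=\sum_{i\in\mathcal D_j,\ i<b<9i/8}2/i,$$
and $\sum_bp_b\le|\mathcal D_j|/4$. The exponential of the partial sums of $\mathbf 1_{b\in\mathcal D_j}-(\mathrm e-1)p_b$, over $b>j$, is a supermartingale. Hence $\mathrm E\exp(|\mathcal D_j|/2)\le\mathrm e$. With high probability, $|\mathcal D_j|\le4L$ for every $j$.

Take vectors $y_a\in\mathbb C^p\otimes\ell^2(\Gamma)$. Then $\langle y,S_Ty\rangle=\sum_j\mathcal E_j^2$, where $\mathcal E_j=\|\Pi_j\sum_av_ay_a\|$. Restrict the integral defining $\mathcal E_j^2$ to $r\in(t_j,t_j+\eta s_j)$. Only $j$ and its quick children $b$ contribute there. For these children,
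$$\Psi_j(r,t_b)^{-\top}=\Psi_j(r,t_j)^{-\top}\Psi_j(t_b,t_j)^\top,\qquad\|\Psi_j(t_b,t_j)\|\le1+C\eta,\qquad s_b\ge(1-\eta)s_j.$$
Let $\gamma_{jb}>0$ be the inheritance weight from $j$ to $b$. The lower bound on $\boldsymbol\Sigma$ and the triangle inequality give
$$\|y_j\|\le C\eta^{-1/2}\mathcal E_j+(1+C\eta)\sum_{b\text{ quick child of }j}\gamma_{jb}\|y_b\|.$$
Iterate this inequality. Quick chains have at most $4L$ members, and $(1+C\eta)^{4L}$ is bounded, so
$$\|y_j\|\le C\eta^{-1/2}\sum_bP_{jb}\,\mathcal E_b.$$
Here $P_{jb}$ is the sum, over quick chains from $j$ to $b$, of the products of inheritance weights, with $P_{jj}=1$.

Consider the walk that starts at $b$ and repeatedly chooses a parent according to its inheritance weight. Then $P_{jb}$ is the probability that this walk reaches $j$ by quick steps. So the row sums of $P$ are at most $\max_j|\mathcal D_j|\le4L$. The column sums are at most the number of members of the longest quick chain, hence also at most $4L$. By the Schur test, $\|P\|\le4L$. Thus $\|y\|^2\le CL^6\langle y,S_Ty\rangle$. ∎

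### C.3 Proof of Theorem 1

Define
$$f(\theta,\sigma)=\log\det(S+\sigma I)-\operatorname{Tr}\log(\tilde S+\sigma I).$$
By (6), we must bound $f(\theta,0)$ and its derivatives.

*A small positive shift.* From (3), $\|U_{j,a}\|\le C$. Splitting the integral at $t_b$ gives, for $j\le a\le b$,
$$\|U_{j,b}-U_{j,a}\|^2\le C(1-s_b/s_a)\le C\log(s_a/s_b).$$
Condition on regimes that satisfy (23). Apply Theorem 2 to the maps $\sigma^{-1/2}U_{j,a}$, with $\omega_a=C\sigma^{-1}\log(1/s_a)$ and $K=CL^2/\sigma$. Condition (7) follows from (1) and (23). We obtain
$$\mathrm Ef(\theta,\sigma)^2\le(L/\sigma)^C\qquad(\theta\in\Theta,\ 0<\sigma\le1). \tag{24}$$

*Analyticity.* Work on the event of Lemma 4, with $d_*\le30L^2$. Each block of $S_T$ is a sum of at most three terms. Up to weights and group elements, these have the form
$$(s_as_b)^{-1/2}\int_{\max(t_a,t_b)}^1\Psi_j(r,t_a)^{-1}\boldsymbol\Sigma_{\rho(j)}(r)\Psi_j(r,t_b)^{-\top}dr.$$
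They are bounded and holomorphic on a fixed complex neighborhood of $\Theta$. By Cauchy's estimate, $S_T$ is $L^C$-Lipschitz near $\Theta$.

Let $\mathcal B=\Theta\times[0,1]$. By Lemma 4, there is a deterministic $\delta=L^{-C}$ such that, within complex distance $\delta$ of $\mathcal B$, the Hermitian part of $S_T+\sigma I$ is at least $L^{-C}I$. The formula $\log X=\int_0^\infty\big((1+x)^{-1}I-(X+xI)^{-1}\big)dx$ extends $f$ holomorphically to this region, with $|f|\le nL^C$.

*Removing the shift.* We use polynomial approximation and the Markov brothers' inequality, tools also central to [19]. The Chebyshev coefficients of $f$ on $\mathcal B$ are at most $nL^C(1+\delta/C)^{-|\mathbf i|}$ at multi-index $\mathbf i$. Truncate the series at degree $m=\lceil CL/\delta\rceil$ in each variable. For $C$ large, this gives a polynomial $P$ such that $f-P$ and its derivatives up to order $r$ are bounded by 1 on $\mathcal B$.

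Let $\mathcal B'=\Theta\times[1/(4m^2),1]$. The Markov brothers' inequality gives $\sup_{\mathcal B}|\partial_\sigma P|\le2m^2\sup_{\mathcal B}|P|$, and therefore $\sup_{\mathcal B}|P|\le2\sup_{\mathcal B'}|P|$. Expansion in Legendre polynomials gives $\sup_{\mathcal B'}|P|\le m^C\|P\|_{L^2(\mathcal B')}$. Applying the Markov brothers' inequality in $\theta$ as well, we get
$$\max_{|\alpha|\le r}\sup_{\mathcal B}|\partial_\theta^\alpha f|\le m^C\big(1+\|f\|_{L^2(\mathcal B')}\big).$$
The degree $m$ is deterministic and at most $L^C$. By (24) and Fubini's theorem, $\mathrm E\|f\|^2_{L^2(\mathcal B')}\le L^C$. After increasing $C$, it follows that $\|f\|_{L^2(\mathcal B')}\le L^C$ with high probability. ∎

### C.4 Proof of Corollary 1

Work on the events of Theorem 1, with $r=1$, and of Lemma 4.

(a) Put $h=\hat\theta_{\rm MFE}-\hat\theta_{\rm ML}$. Since $\mathrm{FE}(\hat\theta_{\rm MFE})\ge\mathrm{FE}(\hat\theta_{\rm ML})$,
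$$\kappa\|h\|^2\le\mathrm{LL}(\hat\theta_{\rm ML})-\mathrm{LL}(\hat\theta_{\rm MFE})\le\|h\|\sup_\Theta\|\nabla(\mathrm{FE}-\mathrm{LL})\|\le L^C\|h\|.$$

(b) Here $c$ does not depend on $\theta$, and $S(\theta)$ is linear in $\theta$. If $a$ and its parents share the regime $\rho$, then $S_{aa}$ is a multiple of $\boldsymbol\Sigma_\rho$ by a factor of at least 1. Hence $\|S(h)\|_2^2\ge(n/L)\|h\|^2$ for every $h$.

Let $\ell(\theta)=\mathrm E_{\theta_0}\mathrm{LL}(\theta)$, with the network fixed. Lemma 4 and the Gaussian formulas for relative entropy and Fisher information give
$$\ell(\theta_0)-\ell(\theta)\ge nL^{-C}\|\theta-\theta_0\|^2,\qquad-\nabla^2\ell(\theta_0)\ge nL^{-C}I.$$
The third derivatives of $\ell$ are at most $nL^C$.

Each derivative of $\mathrm{LL}-\ell$ of fixed order is a centered Gaussian quadratic form with variance at most $nL^C$. By Sobolev embedding on $\Theta$, with probability tending to one, $\mathrm{LL}-\ell$ and its first two derivatives are uniformly at most $\sqrt nL^C$.

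Consequently, $-\nabla^2\mathrm{LL}\ge nL^{-C}I$ on the part of $\Theta$ within some distance $L^{-C'}$ of $\theta_0$. Outside that part, $\mathrm{LL}\le\mathrm{LL}(\theta_0)-nL^{-C''}$. Since $\Theta$ is bounded and convex, (a) applies with $\kappa=nL^{-C}$, for a larger $C$. ∎

## Appendix D. Complexity estimates

### D.1 Cost of evaluating the factored energy

By (6), FE is given by (4) with $\operatorname{Tr}\log\tilde S$ in place of $\log\det S$. On the events of C.2, the contrasts and the nonzero blocks of $S$ can be assembled from the factors in $nL^C$ operations. The condition number of $S$ is at most $L^C$. Conjugate gradients therefore give $c^\top S^{-1}c$ to within $\epsilon\|c\|^2$ in $L^C\log(1/\epsilon)$ iterations.

Apply Lemma 1 to $\tilde S$, with events as variables, lineages as clusters and ports as incidences. Formula (9) then has $2n$ terms, each involving a matrix with spectrum in $[L^{-C},L^C]$. By (10), truncating the lift at depth $L^C\log(1/\epsilon)$ around each cluster and each variable changes the total by at most $\epsilon$.

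The truncated blocks are computed by Schur complements from the boundary inwards. The message from a subtree depends only on its directed port and its depth. Thus one round of messages on the base graph serves all subtrees of a given depth, and each round costs $nL^C$. This proves Proposition 2(a). ∎

### D.2 Cluster size of a clique tree

We cut a spanning tree into small pieces and then expose the remaining random edges, as in [20].

A clique tree with maximum cluster size $k$ is a tree decomposition of the moral graph. We may assume $k\ge3$, so reinstating the root and leaves does not increase $k$. Contract each lineage to a vertex. The graph joining each lineage to its parents then has a tree decomposition with bags of size at most $k$.

Let $n_h\ge n/L$ be the number of hybrids. Call the first half of them *early* and the rest *late*. By the separator property of tree decompositions [21], we can delete at most $k$ lineages and divide the rest into two sides, with no edge between them and at most two thirds of the late hybrids on each.

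Condition on all first parents. They define a spanning tree, whose degrees are at most $30L^2$ with high probability. Repeatedly cut off a minimal rooted subtree with at least $L^3$ vertices. This partitions the tree into at most $n/L^3+1$ connected pieces, each of size at most $31L^5$.

Suppose that $31L^5k\le n_h/100$, and discard the pieces that meet the separator. Every remaining piece lies on one side. For large $n$, one side retains at least $n_h/5+1$ early hybrids, and the other retains at least $n_h/7$ late hybrids.

Fix an assignment of the pieces to the two sides or to the discarded set, with these counts. Each of those late hybrids independently has its second parent on the opposite side with probability at least $n_h/(5n)$. The probability that none does is at most
$$\exp\big(-n_h^2/(35n)\big)\le\exp\big(-n/(35L^2)\big).$$
There are at most $3^{n/L^3+1}$ assignments. By a union bound, with high probability $k>n_h/(3100L^5)$ for every clique tree. This proves Proposition 2(b). ∎

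## References

[1] B. Teo and C. Ané, "Adapting cluster graphs for inference of continuous trait evolution on phylogenetic networks," arXiv:2512.18139, 2025.

[2] B. Teo, P. Bastide, and C. Ané, "Leveraging graphical model techniques to study evolution on phylogenetic networks," arXiv:2405.09327, 2024.

[3] R. Lyons, "Asymptotic enumeration of spanning trees," *Combin. Probab. Comput.*, vol. 14, 2005.

[4] C. Bordenave and M. Lelarge, "Resolvent of large random graphs," *Random Struct. Algorithms*, vol. 37, 2010.

[5] J. K. Johnson, V. Y. Chernyak, and M. Chertkov, "Orbit-product representation and correction of Gaussian belief propagation," in *Proc. ICML*, 2009.

[6] I. Dumitriu, T. Johnson, S. Pal, and E. Paquette, "Functional limit theorems for random regular graphs," *Probab. Theory Relat. Fields*, vol. 156, 2013.

[7] U. Ferrari, C. Lucibello, F. Morone, G. Parisi, F. Ricci-Tersenghi, and T. Rizzo, "Finite-size corrections to disordered systems on Erdős–Rényi random graphs," *Phys. Rev. B*, vol. 88, 2013.

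[8] X. Zhu and Y. Zhu, "Central limit theorems for linear spectral statistics of inhomogeneous random graphs with graphon limits," arXiv:2412.19352.

[9] U. Heinemann and A. Globerson, "What cannot be learned with Bethe approximations," in *Proc. UAI*, 2011.

[10] F. Bienvenu, A. Lambert, and M. Steel, "Combinatorial and stochastic properties of ranked tree-child networks," arXiv:2007.09701, 2020.

[11] F. Bienvenu, "Mathematically tractable models of random phylogenetic networks: an overview of some recent developments," arXiv:2410.13574, 2024.

[12] J. Felsenstein, "Phylogenies and the comparative method," *Am. Nat.*, vol. 125, 1985.

[13] B. Fuglede and R. V. Kadison, "Determinant theory in finite factors," *Ann. of Math.*, vol. 55, 1952.

[14] Y. Weiss and W. T. Freeman, "Correctness of belief propagation in Gaussian graphical models of arbitrary topology," *Neural Comput.*, vol. 13, 2001.

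[15] J. Du, S. Ma, Y.-C. Wu, S. Kar, and J. M. F. Moura, "Convergence analysis of distributed inference with vector-valued Gaussian belief propagation," arXiv:1611.02010, 2016.

[16] J. Banks, J. Breuer, J. Garza-Vargas, E. Seelig, and B. Simon, "A useful formula for periodic Jacobi matrices on trees," *Proc. Natl. Acad. Sci. USA*, vol. 121, 2024.

[17] Y. Watanabe, "Gaussian belief propagation and periodic Jacobi matrices on trees: spectral curve, antibound poles, and fixed points," arXiv:2611.29381, 2026.

[18] L. Erdős, A. Knowles, H.-T. Yau, and J. Yin, "The local semicircle law for a general class of random matrices," *Electron. J. Probab.*, vol. 18, 2013.

[19] C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel, "A new approach to strong convergence," arXiv:2405.16026, 2024.

[20] M. Krivelevich, D. Reichman, and W. Samotij, "Smoothed analysis on connected graphs," *SIAM J. Discrete Math.*, vol. 29, 2015.

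[21] N. Robertson and P. D. Seymour, "Graph minors. II. Algorithmic aspects of tree-width," *J. Algorithms*, vol. 7, 1986.
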